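# Exact run lengths for sequential change-point detection based on nearest neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential detectors for multivariate and non-Euclidean data often recompute a statistic, such as a nearest neighbor edge count, on the latest $L$ observations. Their false alarm rates depend on the unknown distribution and are known only approximately. We show that any such statistic can be calibrated exactly. For any target $\gamma$ above a constant multiple of $L$, we construct a randomized stopping rule that stores $O(L^2\log L)$ observations. Once the historical data pass a screening step, its run length is exactly geometric with mean $\gamma$, under every distribution on every sample space, and the law of its detection delay does not depend on the time of the change. With high probability it reacts no later than a rule tuned, with knowledge of the distribution, to a slightly larger average run length. This is impossible in general with fewer than order $L^2$ historical observations. With a suitable nearest neighbor statistic, the rule also attains Lorden's bound for every change on a separable metric space.

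## 1. Introduction

A monitoring scheme should raise an alarm soon after the distribution of the data changes, and seldom otherwise. The second requirement is usually stated through the average run length (ARL), the expected time to an alarm when nothing changes. For scalar observations, ranks give schemes whose ARL is the same for all continuous distributions (Gordon and Pollak, 1994). Many data streams have no natural ranks.

- **Sensor arrays.** Each observation is a long vector whose coordinates are dependent in an unknown way.
- **Social networks.** Each observation is a graph. One can measure the distance between two graphs, but there is rarely a trustworthy model from which to simulate false alarms.

In both cases we observe independent $\mathbf Y_1,\mathbf Y_2,\dots$ in a measurable space $\mathcal Y$, with
$$\mathbf Y_i\sim F_0\quad(i<\tau),\qquad \mathbf Y_i\sim F_1\quad(i\ge\tau).$$
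Here $F_0$, $F_1$ and $\tau$ are unknown. The first $N_0<\tau$ observations are historical.

Chen (2019) proposed to monitor the $k$-nearest neighbor ($k$-NN) graph of the latest $L$ observations, and approximated the ARL by a Gaussian random field calculation with a skewness correction. Chu and Chen (2022) treated further edge counts, and Li et al. (2019) treated a kernel statistic. The correct threshold depends on $F_0$. In Table 1 of Chen (2019), with $L=50$ and $k=5$, an ARL of 10,000 requires the threshold 4.57 in dimension 10 and 3.91 in dimension 10,000. That paper regarded an exact formula for finite $L$ as out of reach. It also set resampling aside, partly because a limited history may not represent the distribution well enough.

Exact methods exist under other constraints. One may reduce each observation to a score and monitor its rank, as in depth charts (Liu, 1995) and conformal testing (Vovk, Nouretdinov and Gammerman, 2003). This replaces the window statistic by a different one. Chen, Zi and Zou (2016) obtain a geometric run length by permuting all observations seen so far, conditionally on no earlier alarm, so their memory grows with the run. Restarting such a scheme bounds the memory, but a change at a restart is then missed. Cobb, Van Looveren and Klaise (2022) use a fixed reference sample to obtain an approximately geometric run length.

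In this paper, we keep the statistic, bound the memory, and obtain the run length distribution exactly.

1. For every window statistic there is a rule whose run length is exactly geometric under every $F_0$. Its memory is $O(L^2\log L)$, whatever the ARL, the dimension or the distribution (Theorem 4.2).
2. The rule never misses a sufficiently significant window. With high probability it is as quick as a rule tuned with knowledge of $F_0$ (Theorem 5.1).
3. Order $L^2$ historical observations are necessary for this (Theorem 5.2).
4. With a nearest neighbor statistic, its expected delay is first-order optimal for every pair $F_0\ne F_1$ (Theorem 5.3).

In the asymptotic regime of Chen (2019), the ARL is exponential in $L$. The history we need is then polylogarithmic in the ARL.

The main idea is to force the stored data, given that no alarm has occurred, to have a density that is known up to a constant and does not involve $F_0$. Pollak (1985) used a quasi-stationary start to obtain a geometric run length and a constant delay when the distributions are known. Our construction is a distribution-free counterpart, and its periodic correction resembles the splitting technique of Nummelin (1978).

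Section 2 reviews the nearest neighbor rule, and Section 3 defines the new one. Section 4 gives its run length distribution and Section 5 studies its power. Section 6 discusses randomization and the limitations of the results, and Section 7 concludes. Proofs are in the Appendix.

## 2. A brief review of the stopping rule on $k$-NN

At time $n$, build the $k$-NN graph on the window $(\mathbf Y_{n-L+1},\dots,\mathbf Y_n)$. Count the edges joining an observation at or before time $t$ to one after $t$. Let $Z_{L|\mathbf y}(t,n)$ be minus this count, standardized by its permutation mean and variance. Chen (2019) recommends stopping when
$$S=\max_{n-n_1\le t\le n-n_0}Z_{L|\mathbf y}(t,n)\tag{2.1}$$
exceeds a threshold.

In what follows, $L\ge2$ and $S:\mathcal Y^L\to\mathbb R$ is any measurable statistic. In particular, (2.1) may be used with any $k$, $n_0$ and $n_1$. We do not assume that in-degrees are bounded or that observations are distinct.

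We put $S$ on the scale of permutation $p$-values. Let $N_n^>$ count the orderings of the window at time $n$ that give a larger value of $S$ than the observed one, and let $N_n^=$ count those that give the same value. With independent uniform variables $U_n$, set
$$p_n=\frac{N_n^>+U_nN_n^=}{L!}.$$
If the entries of a window are in uniformly random order, its $p$-value is exactly uniform on $(0,1)$.

Let $\Gamma_F(\ell)$ be the ARL, under $F$, of the rule that stops when $p_n\le\ell$. Because windows overlap, small $p$-values come in clusters whose size depends on $F$. So $\Gamma_F(\ell)$ can have order $1/\ell$ or order $L/\ell$. We call a rule whose level $\ell$ is chosen with knowledge of $\Gamma_{F_0}$ an *oracle rule*.

## 3. Sequential change-point detection with a pool

Let $\gamma$ be the target ARL. Fix an integer $q\ge20$, which controls how closely the oracle is matched. Put
$$\eta=\frac1q,\quad L_1=L-1,\quad r=qL,\quad R=q^2r,\quad m=\big\lceil qr^2\{4q^2+\log(2qr)\}\big\rceil,$$
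$$\alpha=\frac1\gamma,\qquad\lambda=1-\alpha,\qquad\alpha_0=(1-11\eta)\alpha,\qquad N_0=m+R+2L.$$
For fixed $q$, we have $N_0=O(L^2\log L)$. We assume the following throughout.

**Condition 1.** $\gamma\ge q^4L$. Equivalently, $R\alpha\le\eta$.

### 3.1. Choosing the level

For a finite sequence $y$, let $s_\ell(y)$ be the probability, over the uniform variables, that every window of $L$ consecutive entries of $y$ has $p$-value above $\ell$. It equals 1 if $y$ has fewer than $L$ entries.

Collections of observations are counted with multiplicity. Draws from them are ordered and without replacement. For a collection $B$ with at least $r$ entries, define
$$\rho_B(\ell)=1-\mathsf E\,s_\ell(r\text{ entries drawn from }B).$$
This function is continuous and nondecreasing on $[0,1]$. Since each $p$-value is uniform,
$$\ell\le\rho_B(\ell)\le r\ell.\tag{3.1}$$
Let $\ell(B)$ be the largest solution of $\rho_B(\ell)=r\alpha_0$, and $\ell^+(B)$ the largest solution of $\rho_B(\ell)=2r\alpha_0$. By (3.1),
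$$\alpha_0\le\ell(B)\le r\alpha_0,\qquad\ell(B)\le\ell^+(B)\le2r\alpha_0.\tag{3.2}$$
The rule keeps a *pool* $B$ of $m$ past observations and uses the level $\ell(B)$.

### 3.2. The correction

Resampling alone is not exact. The absence of alarms biases the stored data, and discarding old data integrates this bias against the unknown $F_0$. We therefore reset the bias periodically to a fixed function $f$.

For $x,z\in\mathcal Y^{L_1}$, define
$$v_\ell(B,x)=\mathsf E\,s_\ell(w,x),\qquad w=L_1\text{ entries drawn from }B,$$
$$f(B,z,x)=s_{\ell(B)}(z,x)\;\mathbf I\big(v_{\ell^+(B)}(B,x)\ge1-\eta\big).$$
Here $x$ will be the latest $L_1$ observations, and $z$ a stored substitute for the observations preceding them. The first factor imitates the absence of recent alarms. The second excludes those $x$ that fit the pool poorly.

Let $D$ be a collection of $M=m+L_1+R$ observations. Put it in uniformly random order and cut it into pieces $(B,z,u)$ of lengths $m$, $L_1$ and $R$. Write $u^-$ and $u^+$ for the first and last $L_1$ entries of $u$. Averaging over the order, set
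$$A(D,x)=\mathsf E\,f(B,z,x),\qquad G(D,x)=\mathsf E\big[f(B,z,u^-)\,s_{\ell(B)}(u,x)\big].$$

### 3.3. The stopping rule

The rule runs in cycles of $R$ observations. A cycle starts from a triple $(B,z,x)$, where $x$ holds the latest $L_1$ observations.

1. **Monitoring.** At each of the next $R$ times $n$, stop if $p_n\le\ell(B)$.
2. **Correction.** At the last of these times, write $x$ followed by the $R$ new observations as $(u,x')$, where $x'$ has length $L_1$. Let $D$ consist of the entries of $B$, $z$ and $u$. Continue with probability
$$\lambda^RA(D,x')/G(D,x'),\tag{3.3}$$
where $0/0=0$. Otherwise stop.
3. **Renewal.** Choose an ordering $(B',z',u')$ of $D$ with probability proportional to $f(B',z',x')$. Discard $u'$ and start the next cycle from $(B',z',x')$.

The first cycle starts inside the historical data. Draw $J\in\{0,\dots,R-1\}$ with probabilities $\pi_j$ proportional to $\lambda^{-j}$. Let $(B,z,x)$ be the $m+2L_1$ observations ending at time $N_0-J$. The historical data *pass the screening* if a coin with success probability $f(B,z,x)$ succeeds and $p_n>\ell(B)$ for $N_0-J<n\le N_0$. The rule then continues this cycle. If the screening fails, one may repeat it on a fresh historical sample.

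We denote the time at which the rule stops by $N_0+T$. It never stores more than $N_0$ observations.

## 4. Average run length $\mathsf E_\infty(T)$

We must first check that (3.3) is a probability. This is the main step, and it involves no assumption on the data.

**Lemma 4.1.** *For every $D$ and $x$,*
$$G(D,x)\ge\lambda^RA(D,x).$$
*If $A(D,x)>0$, then $G(D,x)\ge0.8$. Moreover, $\mathsf E[1-f(B,z,u^-)]\le3\eta R\alpha$ for every $D$.*

A union bound shows that $G$ falls short of $A$ by at most about $R\alpha$. The lemma needs a relative error of this size, even when $x$ contains a change and survival is very unlikely. The indicator in $f$ resolves this. Since $B$ contains almost all of $D$, an $x$ that fits $D$ poorly fits every possible pool poorly, and then $A=0$. The proof is in Appendix A.1.

We say that the rule is *running* at a given time if the screening was passed and the rule has not stopped by then.

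**Theorem 4.2.** *Let $S$ be any statistic and $F_0$ any distribution on $\mathcal Y$.*

*(a) The screening is passed with probability at least $1-2R/\gamma\ge0.9$.*

*(b) If there is no change, then given that the screening is passed,*
$$\mathsf P_\infty(T>n)=(1-1/\gamma)^n\quad(n\ge0),\qquad\mathsf E_\infty(T)=\gamma.$$

*(c) For every $F_1$, the law of the delay $\Delta=N_0+T-\tau+1$, given that the rule is running at time $\tau-1$, is the same for all $\tau>N_0$.*

The proof is in Appendix A.2.

**Remark 4.3.** Chen (2019) preferred the window-limited rule because its simulated delay hardly varied with $\tau$. Part (c) is an exact form of this property.

## 5. Power analysis

Exactness would be of little value if it cost power. We now show that it costs almost none.

### 5.1. Comparison with the oracle rule

**Theorem 5.1.** *Let $S$ and $F_0$ be arbitrary.*

*(a) For every data sequence that passes the screening, the rule stops no later than the first $n>N_0$ with $p_n\le(1-11\eta)/\gamma$.*

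*(b) Let $\ell$ satisfy $\Gamma_{F_0}(\ell)\ge\gamma/(1-12\eta)$. Fix $\tau>N_0$ and any values of $(\mathbf Y_n,U_n)$ for $n\ge\tau$. Given that the rule is running at time $\tau-1$, the event*
$$\text{there is }n\in[\tau,\tau+L-1]\text{ such that }p_n\le\ell\text{ and }N_0+T>n\tag{5.1}$$
*has probability at most $3e^{-q}$.*

*(c) If there is no change, then given that the screening is passed, the alarm comes from a correction step with probability at most $19\eta$.*

Part (a) says that the rule has no blind period. Part (b) covers every window that straddles the change, and the change may be abrupt, gradual or adversarial. For large $q$, it says that knowing $F_0$ is worth only a factor close to one in the ARL. Part (c) says that nearly all false alarms are then real threshold crossings. The proof is in Appendix A.3.

### 5.2. The number of historical observations

The order $L^2$ cannot be reduced in general, even if false alarms only have to be controlled conservatively.

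**Theorem 5.2.** *Let $L\ge8$ be even, let $\nu\le L/2$ be an integer with $\nu!\ge L^2$, and put $\gamma=\nu!/32$. There are a statistic $S$ and a distribution $F_0$ for which the following holds. Suppose a rule uses $N_0\ge L$ historical observations and satisfies these three conditions.*

*(i) Under $F_0$, its screening, if any, is passed with probability at least $1/2$.*

*(ii) Under every distribution with no change, $\mathsf P(\text{pass},\,T\le L)\le L/\gamma$.*

*(iii) Under $F_0$, for $\tau=N_0+1$, every $\ell$ with $\Gamma_{F_0}(\ell)\ge4\gamma$, and all fixed values of $(\mathbf Y_n,U_n)_{n\ge\tau}$, the event (5.1) has conditional probability at most $1/2$.*

*Then $N_0\ge2^{-15}L^2$.*

Under Condition 1, the rule of Section 3 satisfies (i)–(iii). Its history is therefore optimal up to a factor $\log L$. The proof is in Appendix A.4.

### 5.3. An optimal nearest neighbor rule

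Let $\mathcal Y$ be a separable metric space and $(y_1,\dots,y_L)$ a window. For integers $1\le K<t\le L/4$, call the first $K$ and last $K$ entries *anchors*. Label each other entry by its nearest anchor, breaking ties by the smallest index.

Let $\hat P_1$ be the distribution of labels among $y_{K+1},\dots,y_{L-t}$, let $\hat P_2$ be that among $y_{L-t+1},\dots,y_{L-K}$, and let $\bar P$ be the pooled distribution. Writing KL for Kullback–Leibler divergence, put
$$\Lambda_{K,t}=(L-t-K)\,\mathrm{KL}(\hat P_1\|\bar P)+(t-K)\,\mathrm{KL}(\hat P_2\|\bar P),$$
$$S=\max_{K,t}\big\{\Lambda_{K,t}-(2K+3)\log(L+1)\big\}.\tag{5.2}$$
This applies the statistic of Gutman (1989) to nearest-prototype partitions of the kind used by Györfi and Weiss (2021).

**Theorem 5.3.** *Use (5.2) with $q=20$ and $L=4\lceil(\log\gamma)^2\rceil$. For all Borel probability measures $F_0\ne F_1$, the delay in Theorem 4.2(c) satisfies*
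$$\lim_{\gamma\to\infty}\frac{\mathsf E\Delta}{\log\gamma}=\frac1{\mathrm{KL}(F_1\|F_0)},$$
*where $1/\infty=0$.*

This is the best first-order worst-case delay even when both distributions are known (Lorden, 1971; Lai, 1998). Delays of Kullback–Leibler type with unknown distributions are studied by Bhattacharyya and Ramdas (2026) and Saha and Ramdas (2026). What Theorem 5.3 adds is that one rule attains the bound for every pair, has an exactly geometric run length, and stores only $O((\log\gamma)^4\log\log\gamma)$ observations. The proof is in Appendix A.5.

## 6. Discussion

### 6.1. The need for randomization

Randomization cannot be avoided, even with unlimited memory.

**Proposition 6.1.** *Let $\gamma>2$. No nonrandomized rule, with or without a nonrandomized screening, has a geometric run length of mean $\gamma$ under every absolutely continuous distribution on $[0,1]$.*

The obstruction is arithmetic; see Appendix A.6.

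### 6.2. Limitations

The results are statistical and do not provide a fast algorithm. The quantities $\rho_B$, $A$ and $G$ average over all orderings, and we do not know an efficient implementation that preserves exactness.

The constants are also large. Condition 1 excludes settings such as $L=200$ and $\gamma=10{,}000$, where the approximation of Chen (2019) remains the practical choice. The lower bound in Theorem 5.2 concerns the worst statistic, and a shorter history may suffice for (2.1).

Finally, the observations are assumed independent, and the oracle in Theorem 5.1 thresholds the permutation $p$-value of $S$ rather than $S$ itself.

## 7. Conclusion

Overlapping windows do not prevent exact, distribution-free control of false alarms. A pool of $O(L^2\log L)$ observations, corrected once per cycle, gives any window statistic an exactly geometric run length and nearly the power of its oracle calibration. This amount of history is optimal up to a logarithm and does not grow with the ARL.

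## Appendix A. Proofs for lemmas and theorems

We use two results of Hoeffding (1963). First, the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (his Theorem 4). Second, a $U$-statistic of order $r$ on $m$ independent observations obeys the Chernoff bounds for an average of $\lfloor m/r\rfloor$ independent copies of its kernel (his Section 5).

### A.1. Proof of Lemma 4.1

Fix $D$ and $x$. All expectations are over the random ordering $(B,z,u)$. Let $w$ be the first $L_1$ entries of $B$. Choose $\ell_1,\ell_2$ with
$$\rho_D(\ell_j)=\frac{jr\alpha_0}{1-\eta},\qquad j=1,2.$$

**Step 1: the levels are rarely too large.** Fix $j$. Let $H$ be a uniformly random $r$-subset of $D$. For $i\in D$, put $g_j(i)=\mathsf E[\rho_H(\ell_j)\mid i\in H]$. Splitting according to whether $H\subset B$ gives
$$\rho_D(\ell_j)\le\rho_B(\ell_j)+\frac rM\sum_{i\notin B}g_j(i).\tag{A.1}$$
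Let $\mathcal E$ be the event that, for $j=1$ or $j=2$,
$$\frac rM\sum_{i\in(w,z,u)}g_j(i)\ge\eta\,\rho_D(\ell_j).$$
Outside $\mathcal E$, (A.1) gives $\rho_B(\ell_j)>jr\alpha_0$. Hence $\ell(B)<\ell_1$ and $\ell^+(B)<\ell_2$ there.

By (3.1), the numbers $g_j(i)/(r\rho_D(\ell_j))$ lie in $[0,1]$, and their average over $D$ is $1/r$. The sample $(w,z,u)$ has at most $2R$ entries, so their sum over it has mean at most $2q^2$. The exponential Markov inequality and the choice of $m$ give
$$\mathsf P(\mathcal E)\le2\exp\{2(e-1)q^2-\eta M/r^2\}\le\eta/r.\tag{A.2}$$

The event $\mathcal E$ depends only on the unordered set of entries of $(w,z,u)$. Given $\mathcal E$, every window formed from these entries therefore still has a uniform $p$-value.

**Step 2: alarms within $D$.** A stretch of $r$ entries contains at least $(1-\eta)r$ windows. So at most $R/((1-\eta)r)+1$ such stretches cover the windows of $u$. Using $\ell(B)<\ell_1$ outside $\mathcal E$ and (3.2) on $\mathcal E$,
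$$\mathsf E[1-s_{\ell(B)}(u)]\le\Big(\frac R{(1-\eta)r}+1\Big)\frac{r\alpha_0}{1-\eta}+\frac\eta r\,R\,r\alpha_0\le(1+4\eta)R\alpha_0.\tag{A.3}$$

Next,
$$1-f(B,z,u^-)\le\{1-s_{\ell(B)}(z,u^-)\}+q\{1-v_{\ell^+(B)}(B,u^-)\}.$$
The second expression in braces has the same mean as $1-s_{\ell^+(B)}(w,u^-)$. Both $(z,u^-)$ and $(w,u^-)$ have at most $r$ entries and fewer than $L$ windows. Each expression in braces thus has mean at most
$$\rho_D(\ell_2)+\frac\eta r\,L\cdot2r\alpha_0\le2.2\,r\alpha_0.$$
Since $r=\eta^2R$, it follows that
$$\mathsf E[1-f(B,z,u^-)]\le2.2(q+1)r\alpha_0\le3\eta R\alpha_0.\tag{A.4}$$
This proves the last assertion.

**Step 3: alarms involving $x$.** Put
$$v=\mathsf E\,s_{\ell(B)}(z,x)=\mathsf E\,s_{\ell(B)}(u^+,x).$$
The two means agree because $(B,z)$ and $(B,u^+)$ have the same law. Clearly $A\le v$.

We have $s_\ell(u,x)=s_\ell(u)\,s_\ell(u^+,x)$. Also $abc\ge a-(1-b)-(1-c)$ for $a,b,c\in[0,1]$. So (A.3) and (A.4) give
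$$G\ge v-(1+7\eta)R\alpha_0\ge v-(1-4\eta)R\alpha.\tag{A.5}$$

If $A=0$, there is nothing to prove. Otherwise some $m$-subset $B^\circ$ of $D$ has $v_{\ell^+(B^\circ)}(B^\circ,x)\ge1-\eta$. A draw of at most $r$ entries from $D$ lies in $B^\circ$ with probability at least $1-r(R+L_1)/M\ge1-\eta$. Therefore
$$\rho_D(\ell^+(B^\circ))\ge(1-\eta)\,2r\alpha_0>\rho_D(\ell_1),$$
so that $\ell^+(B^\circ)>\ell_1$. For the same reason,
$$v_{\ell_1}(D,x)\ge(1-\eta)\,v_{\ell_1}(B^\circ,x)\ge1-2\eta.$$
By Step 1, $v\ge v_{\ell_1}(D,x)-\mathsf P(\mathcal E)\ge1-3\eta$.

Condition 1 gives $1-\lambda^R\ge(1-\eta)R\alpha$, so $(1-\lambda^R)v\ge(1-4\eta)R\alpha$. Substituting in (A.5),
$$G\ge\lambda^Rv\ge\lambda^RA.$$
Finally, $\lambda^Rv\ge(1-\eta)(1-3\eta)\ge0.8$. ∎

### A.2. Proof of Theorem 4.2

Between observations, the state consists of a phase $j\in\{0,\dots,R-1\}$, the triple $(B,z,x)$, and the observations $y_1,\dots,y_j$ of the current cycle. For $0\le j\le R$, let $\mu_j$ be the finite measure with density
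$$f(B,z,x)\,s_{\ell(B)}(x,y_1,\dots,y_j)$$
with respect to the product of copies of $F_0$. Write $|\mu_j|$ for its mass.

A monitoring step, restricted to survival, takes $\mu_j$ to $\mu_{j+1}$. We claim that correction and renewal take $\mu_R$ to $\lambda^R\mu_0$.

These two steps depend only on $x'$ and the unordered collection $D$. The product measure is invariant under reorderings of $D$. We may thus replace the density of $\mu_R$ by its average over these reorderings, which is $G(D,x')$. The correction turns this into $\lambda^RA(D,x')$. For a bounded function $\psi$ of the new triple, renewal then gives
$$\int_{\{A>0\}}\lambda^RA(D,x')\,\frac{\mathsf E[(f\psi)(B',z',x')]}{A(D,x')}\,dF_0^{\,M+L_1}=\lambda^R\int\psi\,d\mu_0,$$
where $\mathsf E$ averages over the orderings of $D$. This proves the claim.

At time $N_0$, restricted to passing the screening, the state has measure $\mu=\sum_{j<R}\pi_j\mu_j$. Now
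$$\pi_j=\lambda\pi_{j+1}\quad(j<R-1),\qquad\lambda^R\pi_{R-1}=\lambda\pi_0.$$
So one full step takes $\mu$ to $\lambda\mu$, and $n$ steps take it to $\lambda^n\mu$. Taking total masses proves (b). Given that the rule is running at time $\tau-1$, its state has law $\mu/|\mu|$ for every $\tau$, which proves (c).

Averaging the last assertion of Lemma 4.1 over $D$ gives $|\mu_0|\ge1-3\eta R\alpha$. Hence
$$|\mu|\ge|\mu_R|\ge\lambda^R|\mu_0|\ge1-(1+3\eta)R\alpha,\tag{A.6}$$
which proves (a). ∎

We record a consequence. The densities above are at most 1, and $|\mu|\ge0.9$. So the law of the state, given that the rule is running, is at most $1/0.9$ times the *reference law* under which the phase has distribution $\pi$ and all stored observations are independent draws from $F_0$.

### A.3. Proof of Theorem 5.1

Part (a) follows from $\ell(B)\ge\alpha_0$.

Let $\rho(\ell)=1-\mathsf E\,s_\ell(\mathbf Y_1,\dots,\mathbf Y_r)$ under $F_0$. If $B$ is an independent sample from $F_0$, then $\rho_B(\ell)$ is a $U$-statistic of order $r$ with mean $\rho(\ell)$. By (3.1), its symmetric kernel lies in $[0,r\rho(\ell)]$. Since $\lfloor m/r\rfloor\ge4q^3r$,
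$$\mathsf P\big(\rho_B(\ell)>(1+\eta)\rho(\ell)\big)\le\exp\Big\{-\frac{\eta^2\lfloor m/r\rfloor}{3r}\Big\}\le e^{-q}.\tag{A.7}$$

**Part (b).** Disjoint stretches of $r$ observations contain alarms independently, so $\Gamma_{F_0}(\ell)\le r/\rho(\ell)$. The hypothesis therefore implies $(1+\eta)\rho(\ell)\le r\alpha_0$.

Call a pool *bad* if $\ell(B)<\ell$. By (A.7), an independent sample from $F_0$ is bad with probability at most $e^{-q}$. The event (5.1) requires a bad pool to be in use at some time in $[\tau,\tau+L-1]$.

We first give the state at time $\tau-1$ the reference law. Its pool is then bad with probability at most $e^{-q}$. Since $R>L$, at most one renewal occurs during $[\tau,\tau+L-2]$. Its collection $D$ omits the latest $L_1$ observations, so it consists of pre-change observations held in the state.

Given $D$ and $x'$, the probability of surviving the correction and selecting a bad pool is zero if $A=0$. Otherwise, by Lemma 4.1, it is
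$$\frac{\lambda^R\,\mathsf E[f(B',z',x')\,\mathbf I(B'\text{ bad})]}{G(D,x')}\le\frac1{0.8}\,\mathsf P(\text{a uniform }m\text{-subset of }D\text{ is bad}\mid D).$$
The right side does not involve $x'$, and its mean is at most $e^{-q}/0.8$. Passing from the reference law to the true law gives the total bound $(1+1/0.8)e^{-q}/0.9<3e^{-q}$.

**Part (c).** Choose $\ell^\circ$ with $\rho(\ell^\circ)=r\alpha_0/(1+\eta)$. Under the product measure, (A.7) shows that $\ell(B)\ge\ell^\circ$ with probability at least $1-e^{-q}$. The new observations of a cycle are independent of $B$ and form $q^2$ disjoint stretches of length $r$. Hence
$$1-|\mu_R|\ge(1-e^{-q})\big\{1-(1-\rho(\ell^\circ))^{q^2}\big\}\ge(1-13\eta)R\alpha.$$
With (A.6), this gives $|\mu_R|-\lambda^R|\mu_0|\le16\eta R\alpha$.

We also have $\pi_{R-1}\le1/((1-\eta)R)$. At each time, a running rule therefore stops through a correction with probability
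$$\frac{\pi_{R-1}(|\mu_R|-\lambda^R|\mu_0|)}{|\mu|}\le\frac{16\eta\alpha}{0.95\times0.9}<19\eta\alpha.$$
Its total probability of stopping at that time is $\alpha$. ∎

### A.4. Proof of Theorem 5.2

Take $\mathcal Y=[0,1]\cup\{2\}$, with $F_0$ uniform on $[0,1]$. Let $S=0$ if the window contains the value 2. Otherwise let $S$ be the length of its longest increasing run of consecutive entries.

Put $\ell=\mathsf P_{F_0}(S\ge\nu)$. Under $F_0$, the events $p_n\le\ell$ and $S\ge\nu$ agree almost surely.

A union bound gives $\ell\le L/\nu!$. For a lower bound, consider the events that a maximal increasing run of length at least $\nu$ begins at position $i$, for $i\le L-\nu+1$. Each has probability at least $1/\nu!-1/(\nu+1)!\ge0.8/\nu!$. Two of them are disjoint if their positions differ by less than $\nu$. Otherwise they have joint probability at most $1/(\nu!)^2$. Thus
$$\ell\ge\frac{0.4L}{\nu!}-\frac{L^2}{2(\nu!)^2}\ge\frac L{4\,\nu!}.$$

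Under $F_0$, the rule with level $\ell$ stops within $n$ steps with probability at most $(n+L)/\nu!$. Taking $n=\nu!/4$ gives $\Gamma_{F_0}(\ell)\ge\nu!/8=4\gamma$. So (iii) applies to $\ell$.

Now let all observations have distribution $(1-\theta)F_0+\theta\delta_2$, with $\theta=1/(2N_0)$. Consider three independent events.

- The history contains no 2 and passes the screening. By (i), this has probability at least $1/4$.
- A 2 occurs among the first $L/2$ new observations. This has probability at least $\theta L/4$.
- We have $U_n\le\ell$ at one of the following $L/2$ times. This has probability at least $L\ell/4$.

A window containing a 2 has $p_n=U_n$. Given the three events, (iii) therefore forces $T\le L$ with probability at least $1/2$. By (ii),
$$\frac{32L}{\nu!}\ge\frac{\theta L^2\ell}{128}\ge\frac{\theta L^3}{512\,\nu!}.$$
Hence $\theta\le2^{14}/L^2$, which is the claim. ∎

### A.5. Proof of Theorem 5.3

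Write $I=\mathrm{KL}(F_1\|F_0)$ and $b=\log(1/\alpha_0)=\log\gamma+O(1)$. The constants $c,C>0$ may depend on $F_0$ and $F_1$.

**Step 1: a large statistic stops the rule.** Order the window at random, fix $K$ and $t$, and condition on the anchors. Let $N=L-2K$. Let $N_a$ of the other entries have label $a$, and let $n_a$ of these fall in the second sample. Then
$$\mathsf P\big((n_a)_a\big)=\frac{\prod_a\binom{N_a}{n_a}}{\binom N{t-K}}\le(N+1)e^{-\Lambda_{K,t}},$$
by the entropy bounds on binomial coefficients. There are at most $(L+1)^{2K}$ possible vectors $(n_a)$ and at most $L^2$ pairs $(K,t)$. So the permutation probability that $S\ge b$ is at most $e^{-b}$. Thus $S\ge b$ implies $p_n\le\alpha_0$, and the rule stops.

For $t\le L/4$, let $\mathsf P_t$ be the law of $L-t$ draws from $F_0$ followed by $t$ draws from $F_1$. The state contains the latest $L_1$ observations. The comparison with the reference law therefore gives
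$$\mathsf P(\Delta>t)\le2\,\mathsf P_t(S<b).\tag{A.8}$$

**Step 2: the typical delay.** Fix $0<I'<I''<I$, and let $Q$ map each point to its nearest anchor. There are $K$ anchors from each distribution. By separability, almost surely $Qy\to y$ as $K\to\infty$, for $(F_0+F_1)$-almost every $y$. Hence $F_iQ^{-1}\to F_i$ weakly for $i=0,1$.

By lower semicontinuity of KL, a large fixed $K$ makes
$$\mathrm{KL}(F_1Q^{-1}\|F_0Q^{-1})>I''$$
with probability as close to one as we wish. Condition on such anchors and take $t_1=\lceil b/I'\rceil$. Since $t_1\to\infty$ and $t_1/L\to0$, the distributions $\hat P_2$ and $\bar P$ converge in probability to the label distributions under $F_1$ and $F_0$. Lower semicontinuity again gives $\Lambda_{K,t_1}\ge I''(t_1-K)$ with probability tending to one. The penalty in (5.2) is $o(b)$. So (A.8) yields
$$\mathsf P(\Delta>t_1)\to0.\tag{A.9}$$

**Step 3: the tail.** Choose a Lipschitz function $\varphi:\mathcal Y\to[0,1]$ with $\int\varphi\,d(F_1-F_0)=8a>0$. Choose finitely many balls, each of positive $(F_0+F_1)$-measure, on each of which $\varphi$ varies by at most $a$. They can be taken to cover all but $a$ of the mass of each distribution.

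With probability at least $1-Ce^{-cK}$, every ball contains an anchor. If the balls are small enough, then $|\varphi-\varphi\circ Q|\le a$ on their union, and so
$$\int\varphi\circ Q\;d(F_1-F_0)\ge4a.$$
Suppose $K\le t/2$. By Hoeffding's inequality, with conditional probability at least $1-Ce^{-ct}$, the total variation distance between $\hat P_1$ and $\hat P_2$ is at least $2a$. That between $\hat P_2$ and $\bar P$ is then at least $a$. Pinsker's inequality gives $\Lambda_{K,t}\ge a^2t$.

Let $t_2=\lceil2b/a^2\rceil$. For $t_2\le t\le L/4$, take $K=\lfloor a^2t/(10\log(L+1))\rfloor$, which is positive for large $\gamma$. The penalty is then at most $a^2t/2$, so $S\ge b$ on the event above. By (A.8),
$$\mathsf P(\Delta>t)\le Ce^{-ct/\log L},\qquad t_2\le t\le L/4.\tag{A.10}$$

Beyond this range, disjoint post-change windows have $p_n\le\alpha_0$ independently, each with probability $\alpha_0$. So the expected remaining time is at most $L/\alpha_0$. Combining this with (A.9) and (A.10),
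$$\mathsf E\Delta\le t_1+t_2\,\mathsf P(\Delta>t_1)+CLe^{-ct_2/\log L}+\frac{CL}{\alpha_0}e^{-cL/\log L}=t_1+o(\log\gamma).$$
Letting $I'\uparrow I$ proves the upper bound.

**Step 4: the lower bound.** Suppose $I<\infty$. Fix $\epsilon\in(0,1)$ and put $t=\lfloor(1-\epsilon)\log\gamma/I\rfloor$. Let $W_t$ be the log likelihood ratio of the first $t$ post-change observations. With no change, a running rule stops within $t$ steps with probability at most $t/\gamma$. A change of measure, as in Lai (1998), gives
$$\mathsf P(\Delta\le t)\le\mathsf P\big(W_t>(1-\epsilon/2)\log\gamma\big)+t\gamma^{-\epsilon/2}\to0.$$
Hence $\liminf\mathsf E\Delta/\log\gamma\ge1/I$. ∎

### A.6. Proof of Proposition 6.1

Suppose such a rule exists, with its screening passed with positive probability under the uniform distribution. Then
$$\mathsf P(\text{pass},\,T>n)=\lambda^n\,\mathsf P(\text{pass})$$
for every absolutely continuous distribution. The order statistics are complete for this family (Lehmann and Romano, 2005, Section 4.3). So for almost every set of $N_0+n$ points, the number of orderings that pass and have $T>n$ equals $\lambda^n\,n!\,P_n$. Here $P_n\le(N_0+n)^{N_0}$ counts the ordered $N_0$-tuples from the set that pass. Choose the set so that $P_n\ge1$.

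It follows that $\lambda$ is rational. Its denominator $b$ in lowest terms is at least 3, because $1/2<\lambda<1$. Moreover, $b^n$ divides $n!\,P_n$ for every $n$.

The exponent of a prime $p$ in $n!\,P_n$ is at most $n/(p-1)+O(\log n)$. For large $n$, this rules out both an odd prime factor of $b$ and a factor 4. That contradicts $b\ge3$. ∎
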